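# A Short Proof of the Convergence Orders of Three Holds for the Infinite Horizon Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pannocchia, Rawlings, Mayne and Marquardt state that, on an even grid, the optimal unconstrained LQR cost converges to its continuous-time value with order two for piecewise constant inputs, and with order four for piecewise linear inputs, continuous or not. This note proves all three statements by one argument that never expands a Riccati equation. A change of variable shows that the excess cost is asymptotic to the squared $L^2$ distance from the optimal input to the held inputs. The assumptions are stabilizability, detectability, a semidefinite state weight and a definite input weight, so unstable plants are included. The proof also gives the leading error matrices. The orders are exact unless the optimal gain is zero, in which case there is no error.

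*Keywords:* Linear Quadratic Regulation, Sampled-Data Systems, Input Parameterization, Order of Convergence

## 1. MOTIVATIONS FOR A DIRECT PROOF

A continuous-time predictive controller must describe its input by finitely many numbers, and it matters how much performance this sacrifices. Pannocchia et al. (2009), called PRMM below, compare three parameterizations, or holds. Their main theoretical result, Theorems 8–10, is that the unconstrained loss has order two in the grid spacing for the zero-order hold and order four for two linear holds. This result motivates their algorithm for the constrained regulator.

The result is phrased in terms of discrete Riccati equations, and the established approach is to expand those equations in the grid spacing. For the linear holds this is laborious. Terms must be matched through the fifth power, the matrix being inverted can have blocks that vanish at different rates, and each hold needs its own calculation.

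Yet the exponents are familiar: they are those of the squared error when a smooth function is approximated by constants or by lines. The aim of this note is to turn that observation into a proof that also covers unstable plants.

## 2. PROBLEM DEFINITION

Let $x\in\mathbb R^n$ and $u\in\mathbb R^m$, and consider

$$\dot x=Ax+Bu,\quad x(0)=x_0,\qquad J(x_0,u)=\int_0^\infty (x'Qx+u'Ru)\,dt. \tag{1}$$

Inputs are locally square integrable. The cost $J$ is twice that of PRMM.

*Assumption 1.* $R\succ0$, $Q\succeq0$, $(A,B)$ is stabilizable and $(A,Q)$ is detectable.

This assumption is implied by that of PRMM and holds throughout. The input space carries the inner product $u'Rw$, so $|u|^2=u'Ru$. The symbol $\|\cdot\|$ denotes the corresponding norm on $L^2=L^2(0,\infty)$, and also the operator norm.

For the zero-order hold the problem has a long history, reviewed by Bourdin and Trélat (2020), who prove convergence of the infinite horizon Riccati matrices when $Q\succ0$. Åström (1963) obtains second order convergence on a finite horizon. Melzer and Kuo (1971) differentiate the Riccati solution with respect to the sampling period, and no novelty is claimed here for the zero-order coefficient. Bini and Buttazzo (2014) select sampling instants by approximating the optimal continuous-time input. PRMM refer to a companion paper (Pannocchia et al., 2010) for a Taylor expansion proof of the zero-order case, and suggest symbolic software for the linear holds. My comparison with that proof rests on their description of it.

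The closest arguments in spirit are the finite horizon Ritz estimates of Bosarge and Johnson (1971) and Sirisena and Chou (1979), which bound the excess cost by an approximation error. They do not carry over directly. If $A$ is unstable and the horizon is infinite, an arbitrarily accurate approximation of the optimal input can have infinite cost.

The proof below removes this obstacle by adding to the approximation a held feedback of the resulting state error. Its ingredients are classical:

- completion of squares, with the input written as a perturbation of a stabilizing feedback, as in Rossiter et al. (1998);
- the Neumann series argument used in collocation methods for integral equations (Atkinson, 1997, Ch. 3);
- Bernoulli polynomials as leading errors in spline approximation, where the constants $1/12$ and $1/720$ are known (Barrow and Smith, 1978).

The contribution is their combination, chiefly in Lemma 4. Everything is proved here except the textbook facts in Lemma 2.

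## 3. INPUT PARAMETERIZATION, EXCESS COST AND CONVERGENCE ANALYSIS

### 3.1 The three holds and their Riccati matrices

The following facts are standard (Kwakernaak and Sivan, 1972, Chs. 3 and 6; Lancaster and Rodman, 1995).

*Lemma 2.* (Standard LQR theory).

(a) The equation $Q+A'P+PA-PBR^{-1}B'P=0$ has a unique solution $P\succeq0$. With $K=-R^{-1}B'P$, the matrix $F=A+BK$ is Hurwitz.

(b) Let $\bar R\succ0$ and $\bar Q\succeq0$, and let $(\bar A,\bar B)$ be stabilizable and $(\bar A,\bar Q)$ detectable in discrete time. Then

$$X=\bar Q+\bar A'X\bar A-\bar A'X\bar B(\bar R+\bar B'X\bar B)^{-1}\bar B'X\bar A \tag{2}$$

has a unique solution $X\succeq0$. The minimum of $\sum_{k\ge0}(z_k'\bar Qz_k+w_k'\bar Rw_k)$ subject to $z_{k+1}=\bar Az_k+\bar Bw_k$ is $z_0'Xz_0$.

Let $t_k=k\Delta$, and write $t=t_k+\theta\Delta$ with $0\le\theta<1$. The zero-order, piecewise linear and forward first-order holds are as follows.

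| Hold | $u(t)$ | State $z_k$ | Decision $w_k$ | $p$ |
|---|---|---|---|---|
| ZOH | $u_k$ | $x(t_k)$ | $u_k$ | 1 |
| PWLH | $u_k+\theta\Delta s_k$ | $x(t_k)$ | $(u_k,s_k)$ | 2 |
| FFOH | $(1-\theta)u_k+\theta u_{k+1}$ | $(x(t_k),u_k)$ | $u_{k+1}$ | 2 |

Fix one hold, and let $S$ be the space of square integrable inputs of that form. Every held input of finite cost lies in $S$.

The state $z_{k+1}$ is linear in $(z_k,w_k)$, and the cost over $[t_k,t_{k+1})$ is a nonnegative quadratic form

$$z_k'\hat Qz_k+2z_k'Mw_k+w_k'\bar Rw_k.$$

Here $\bar R\succ0$, because $z_k=0$ and $w_k\ne0$ give a nonzero input on the interval. Taking $w_k+\bar R^{-1}M'z_k$ as the new decision removes the cross term and produces $(\bar A,\bar B,\bar Q,\bar R)$ with $\bar Q\succeq0$. These are the matrices in Theorems 8–10 of PRMM. Their explicit form will not be needed.

With $X\succeq0$ solving (2), define

$$\Pi(\Delta)=X\quad\text{(ZOH, PWLH)},\qquad \Pi(\Delta)=X_{xx}-X_{xu}X_{uu}^{-1}X_{xu}'\quad\text{(FFOH)}.$$

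Lemma 5 shows that these matrices are well defined for small $\Delta$. They are written $\Pi^0,\Pi^{\rm I},\Pi^{\rm II}$ when the hold matters. The *order of convergence* is the least integer $\ell\ge0$ such that $\Delta^{-\ell}(\Pi(\Delta)-P)$ has a nonzero limit as $\Delta\to0$.

### 3.2 The excess cost as a distance

Define

$$u^*(t)=Ke^{Ft}x_0,\qquad (Gv)(t)=K\int_0^te^{F(t-\tau)}Bv(\tau)\,d\tau .$$

The substitution $v=u-Kx$ turns the plant into $\dot x=Fx+Bv$. Inputs $u$ therefore correspond one-to-one to signals $v$ through

$$u=u^*+v+Gv. \tag{3}$$

When a Hurwitz system is driven by an $L^2$ signal, Young's convolution inequality puts its state, and hence the derivative of its state, in $L^2$. The state therefore tends to zero. The same inequality shows that $G$ is bounded on $L^2$ and that

$$\big\|\tfrac{d}{dt}Gv\big\|\le c\,\|v\|\qquad(v\in L^2), \tag{4}$$

with a constant $c$ depending only on $A,B,Q,R$.

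*Lemma 3.* (Completion of squares). For every input, $J(x_0,u)=x_0'Px_0+\|v\|^2$, where both sides may be infinite. If they are finite, then $x(t)\to0$.

*Proof.* Differentiating $x'Px$ and using the equation for $P$ gives

$$\int_0^T(x'Qx+u'Ru)\,dt+x(T)'Px(T)=x_0'Px_0+\int_0^T|v|^2dt .$$

It suffices to show that $x(T)\to0$ if either $\|v\|$ or $J$ is finite. In the first case, use $\dot x=Fx+Bv$. In the second, $u$ and $Qx$ are square integrable. Choose $Y$ with $A-YQ$ Hurwitz and use $\dot x=(A-YQ)x+YQx+Bu$. ∎

Let $H$ be interpolation at the grid points:

$$(Hf)(t)=f(t_k)\quad(p=1),\qquad (Hf)(t)=(1-\theta)f(t_k)+\theta f(t_{k+1})\quad(p=2).$$

Suppose $f$ is locally absolutely continuous with $f,\dot f\in L^2$. On $[t_k,t_{k+1})$, $Hf$ is a convex combination of the endpoint values, so $|f-Hf|\le\int_{t_k}^{t_{k+1}}|\dot f|\,dt$ there. The Cauchy–Schwarz inequality gives

$$\|f-Hf\|\le\Delta\|\dot f\|,\qquad\text{and hence}\quad Hf\in S. \tag{5}$$

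The next lemma is the central step.

*Lemma 4.* (Excess cost and distance). Let $c\Delta<1$ and $\delta=\inf_{g\in S}\|g-u^*\|$. Then

$$\frac{\delta^2}{(1+c\Delta)^2}\;\le\;\inf_{u\in S}J(x_0,u)-x_0'Px_0\;\le\;\frac{\delta^2}{(1-c\Delta)^2}. \tag{6}$$

Moreover, for every $x_0$, the space $S$ contains an input of finite cost with any prescribed value $u(0)$.

*Proof.* Put $N=G-HG$. By (4) and (5), $\|N\|\le c\Delta<1$, so $I+N$ is invertible on $L^2$. For $v\in L^2$, rewrite (3) as

$$u=g+HGv,\qquad g=u^*+(I+N)v.$$

Since $HGv\in S$, we have $u\in S$ if and only if $g\in S$. The map $v\mapsto g$ is a bijection of $L^2$. By Lemma 3, the held inputs of finite cost are thus parameterized by arbitrary $g\in S$, and their excess cost is $\|v\|^2$. Now

$$(1-c\Delta)\|v\|\le\|g-u^*\|\le(1+c\Delta)\|v\|,$$

and taking the infimum over $g\in S$ gives (6). Finally, $(HGv)(0)=0$, so $u(0)=g(0)$, which can be chosen freely. ∎

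### 3.3 Convergence analysis for the three holds

It remains to identify the infimum in (6) and to evaluate $\delta$.

*Lemma 5.* (The Riccati matrix gives the held cost). If $c\Delta<1$, then (2) has a unique solution $X\succeq0$, the matrix $\Pi(\Delta)$ is well defined, and $x_0'\Pi(\Delta)x_0=\min_{u\in S}J(x_0,u)$.

*Proof.* By construction, decision sequences correspond to held inputs of the same cost. For FFOH, the value $u_0$ is fixed by $z_0$.

Finite cost forces $z_k\to0$. Indeed, $x(t_k)\to0$ by Lemma 3, and for FFOH $u_k\to0$ because

$$\int_{t_k}^{t_{k+1}}|u|^2dt=\frac\Delta6\big(|u_k|^2+|u_{k+1}|^2+|u_k+u_{k+1}|^2\big)\ge\frac\Delta6|u_k|^2. \tag{7}$$

By Lemma 4, finite cost is attainable from every $z_0$. Every state can therefore be steered asymptotically to zero, so $(\bar A,\bar B)$ is stabilizable. If $\bar Q\bar A^kz_0=0$ for all $k$, the zero decision sequence has zero cost, so $\bar A^kz_0\to0$. Thus $(\bar A,\bar Q)$ is detectable, and Lemma 2(b) applies.

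For FFOH, (7) with $k=0$ shows that $X_{uu}\succ0$. Minimizing $z_0'Xz_0$ over $u_0$ then gives the Schur complement that defines $\Pi(\Delta)$. ∎

Set $\gamma_1=1/12$, $\gamma_2=1/720$ and

$$W_p=\int_0^\infty (KF^pe^{Ft})'R\,(KF^pe^{Ft})\,dt. \tag{8}$$

Thus $x_0'W_px_0$ is the squared norm of the $p$th derivative of $u^*$.

*Lemma 6.* (Distance to the held inputs). For each $x_0$, $\ \Delta^{-2p}\delta^2\to\gamma_p\,x_0'W_px_0$ as $\Delta\to0$.

*Proof.* Let $b_1(\theta)=\theta-\frac12$ and $b_2(\theta)=\frac12(\theta^2-\theta+\frac16)$. Direct integration over $[0,1]$ shows that $b_p$ is orthogonal to the polynomials of degree less than $p$, and that $\int_0^1b_p^2\,d\theta=\gamma_p$.

Choose $g\in S$ as

$$g=H\big(u^*+\tfrac{\Delta}{2}\dot u^*\big)\quad(p=1),\qquad g=H\big(u^*-\tfrac{\Delta^2}{12}\ddot u^*\big)\quad(p=2).$$

With $Z=\Delta F$ and $\xi_k=e^{Ft_k}x_0$, we have $u^*(t)-g(t)=KE_p(\theta)\xi_k$, where, uniformly in $\theta$,

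$$\begin{aligned}
E_1(\theta)&=e^{\theta Z}-I-\tfrac12Z=b_1(\theta)Z+O(\Delta^2),\\
E_2(\theta)&=e^{\theta Z}-\big((1-\theta)I+\theta e^Z\big)\big(I-\tfrac1{12}Z^2\big)=b_2(\theta)Z^2+O(\Delta^3).
\end{aligned}$$

Because $e^{Ft}$ decays exponentially, $\Delta\sum_k\xi_k'\xi_k$ stays bounded as $\Delta\to0$. Hence

$$u^*=g+\Delta^pr+\rho,\qquad r(t)=b_p(\theta)KF^p\xi_k,\qquad\|\rho\|=O(\Delta^{p+1}).$$

On each interval, every element of $S$ is a polynomial of degree less than $p$, so $r\perp S$. The distance from $g+\Delta^pr$ to $S$ is therefore exactly $\Delta^p\|r\|$, and $\delta$ differs from it by at most $\|\rho\|$. Finally,

$$\|r\|^2=\gamma_p\,\Delta\sum_{k\ge0}|KF^pe^{Ft_k}x_0|^2\;\longrightarrow\;\gamma_p\,x_0'W_px_0,$$

since these are Riemann sums of a continuous, exponentially decaying function. ∎

*Theorem 7.* (Convergence orders of ZOH, PWLH and FFOH). Under Assumption 1,

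$$\lim_{\Delta\to0}\frac{\Pi^0(\Delta)-P}{\Delta^2}=\frac{W_1}{12},\qquad
\lim_{\Delta\to0}\frac{\Pi^{\rm I}(\Delta)-P}{\Delta^4}=\lim_{\Delta\to0}\frac{\Pi^{\rm II}(\Delta)-P}{\Delta^4}=\frac{W_2}{720}.$$

If $K\neq0$, the orders of convergence are exactly 2, 4 and 4. If $K=0$, all three matrices equal $P$ for every $\Delta>0$.

*Proof.* Lemmas 4–6 give $\Delta^{-2p}x_0'(\Pi(\Delta)-P)x_0\to\gamma_px_0'W_px_0$ for every $x_0$. The matrices are symmetric, so polarization gives the stated limits.

If $K\ne0$, then $KF^p\neq0$ because $F$ is invertible. The integrand in (8) is continuous, positive semidefinite and nonzero at $t=0$, so $W_p\ne0$.

If $K=0$, then $u^*=0$ and $G=0$. Lemmas 4 and 5 apply with $c=0$ and $\delta=0$. ∎

This proves Theorems 8–10 of PRMM. Their statements leave the condition $K\neq0$ implicit, but it is necessary. When $K=0$, for example when $A$ is Hurwitz and $Q=0$, the error vanishes and no finite order exists.

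## 4. COMPARISON OF THE HOLDS

PRMM also order the three cost matrices in their Theorem 11, and remark that FFOH is at least as good as ZOH on fine grids. The remark needs a short argument when $W_1$ is singular.

*Corollary 8.* (Ordering of the costs). The inequalities $\Pi^{\rm I}(\Delta)\preceq\Pi^0(\Delta)$ and $\Pi^{\rm I}(\Delta)\preceq\Pi^{\rm II}(\Delta)$ hold whenever the matrices involved exist. For all sufficiently small $\Delta$, also $\Pi^{\rm II}(\Delta)\preceq\Pi^0(\Delta)$.

*Proof.* Lemma 5 used $c\Delta<1$ only to obtain finite cost from every $z_0$. If (2) has a solution $X\succeq0$, its associated feedback has cost at most $z_0'Xz_0$, by telescoping. So the lemma holds whenever $X$ exists. The first two inequalities follow because every ZOH or FFOH input is a PWLH input.

If $x_0\in\ker W_1$, then $u^*$ is constant and decays, so $u^*=0$. By (6), the semidefinite matrices $\Pi^0-P$ and $\Pi^{\rm II}-P$ both annihilate $\ker W_1$. On the orthogonal complement, $\Delta^{-2}(\Pi^0-\Pi^{\rm II})$ tends to $W_1/12$, which is positive definite there. ∎

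## 5. CASE STUDY

The constants can be checked independently on the integrator $A=0$, $B=Q=R=1$. Here $P=1$, $K=F=-1$ and $W_1=W_2=\frac12$.

For ZOH and PWLH, the least cost of moving from $x=a$ to $x=b$ in one interval is $\frac\alpha2(a+b)^2+\frac\beta2(a-b)^2$, where

$$\beta=\frac2\Delta+\frac\Delta6,\qquad \alpha=\frac\Delta2\ \ \text{(ZOH)},\qquad\alpha=\frac\Delta2\cdot\frac{60+\Delta^2}{60+6\Delta^2}\ \ \text{(PWLH)}.$$

The Bellman equation reduces to $\Pi^2=\alpha\beta$. Therefore

$$\Pi^0=\sqrt{1+\frac{\Delta^2}{12}}=1+\frac{\Delta^2}{24}+O(\Delta^4),\qquad
\Pi^{\rm I}=\sqrt{1+\frac{\Delta^4}{720+72\Delta^2}}=1+\frac{\Delta^4}{1440}+O(\Delta^6),$$

in agreement with Theorem 7.

## 6. CONCLUSIONS

For the unconstrained regulator on an even grid, the cost of a hold equals the squared error of best approximation of the optimal input, up to a factor $1+O(\Delta)$. One change of variable gives the upper bound, the lower bound and stabilizability of the sampled system, for all three holds together. The proof needs no formulas for the discretized matrices, no differentiability of $\Pi(\Delta)$ and no symbolic computation. Its only Taylor expansion is that of a matrix exponential to second order.
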